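\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\hv}{\mathbf{h}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\sv}{\mathbf{s}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Poi}{Poi}

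\title{Compressed sensing under speckle noise\\ is equivalent to photon counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, what linear measurements can reveal about an image corrupted by speckle noise: one measurement is worth one photon. Any $m$ measurements, chosen adaptively and spread over any number of looks, can be reproduced to within a small total variation error by a detector that counts about $m$ photons through a programmable mask. Conversely, about $m$ measurements reproduce any such detector with $m$ photons. The overheads are polylogarithmic in the size of the problem, the dynamic range and the inverse error. The two acquisition models therefore have the same sample complexity, up to these factors, for every class of images and every bounded loss. For a single look we prove that the output of any $m\times n$ sensing matrix can be reproduced from about $\kappa m$ raw pixels, where $\kappa$ is the dynamic range of the intensities, and that the factor $\kappa$ is necessary. Thus the largest possible gain of compressed sensing over pixel sampling under speckle is the dynamic range, up to logarithms.
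\end{abstract}

\section{Introduction}

\subsection{Problem statement}

Synthetic aperture radar, optical coherence tomography and digital holography illuminate a rough object with a coherent wave. Each pixel then returns its amplitude multiplied by a random factor, known as speckle. Zhou, Jalali and Maleki \cite{ZJM} proposed to apply compressed sensing to such systems. In their model an image $\xv\in[x_{\min},x_{\max}]^n$ is observed through
\begin{equation}\label{eq:model}
\yv=AX\wv+\zv,\qquad X=\diag(\xv),\quad \wv\sim\Nc(0,I_n),\quad \zv\sim\Nc(0,\sigma_z^2I_m),
\end{equation}
where $A\in\R^{m\times n}$. They asked how small $m$ can be when $\xv$ belongs to a structured class $\Qc$. Sharp answers are now known when $A$ is Gaussian and $\Qc$ is the hardest class of a given dimension. In compressed sensing, however, the designer chooses $A$ and knows $\Qc$. This leaves three questions.
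\begin{enumerate}
\item How much can $m$ measurements reveal if they may be chosen freely, even with feedback and with several independent speckle patterns (looks)?
\item What is the least number of measurements for a particular class $\Qc$?
\item How much is gained by mixing the pixels, compared with simply reading some of them?
\end{enumerate}

We answer these questions by comparing whole experiments. Let $\kappa=x_{\max}^2/x_{\min}^2$. Consider a second instrument, which has no speckle and no sensing matrix. Pixel $i$ emits photons at rate $x_i^2$, a programmable mask weights the pixels, and a detector reports the origin and the time of each photon. We show that
\[
O\big(m\log(2\kappa)\log(nm\kappa/\epsilon)\big)
\]
photons suffice to generate the answers to any $m$ linear measurements, with total variation error $\epsilon$ for every image. We also prove a converse with polylogarithmic overhead. This answers the first question, and it reduces the second to a problem about independent Poisson counts. For the third question we show that $O(\kappa m\log^2(nm\kappa/\epsilon))$ entries of a single speckled image $X\wv$ suffice to generate \eqref{eq:model}, whatever $A$ is, and that order $\kappa m$ entries can be necessary.

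\subsection{Related work}

The analysis of maximum likelihood in \cite{ZJM} was sharpened and extended to several looks in \cite{CJMMJ}. Xing, Jana and Maleki \cite{XJM} found the minimax mean squared error for Gaussian matrices. With $L$ looks of $m_0\le n$ measurements each and little additive noise, it has order $nk\log n/(m_0^2L)$ for the hardest classes of dimension $k$, with constants that depend on $x_{\min}$ and $x_{\max}$. Chen et al.\ \cite{CYLJM} attain this rate by preconditioned gradient descent, under deterministic conditions that Gaussian matrices satisfy. Speckle and additive noise are compared for $A=I$ in \cite{MXM}. These results concern one loss and particular families of matrices, and they do not limit what other designs could do.

It has long been observed that signal-dependent noise erodes the advantage of multiplexing. Under photon noise, see \cite{RWHM} for error bounds and \cite{LR,SGR} for signal-to-noise comparisons. In particular, \cite{SGR} finds that standard multiplexing helps only at pixels brighter than the average. To our knowledge, no comparison of experiments in the sense of Le Cam \cite{LeCam} was known for general measurements under speckle.

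Our proofs borrow several ideas. Sampling by leverage scores is due to Spielman and Srivastava \cite{SS}, and we estimate the scores along a chain of regularized matrices as in \cite{KLMMS}. These methods approximate a covariance matrix within a constant factor, which is far weaker than approximating a Gaussian law in total variation. We close that gap with an identity modelled on the Bernoulli factory of Nacu and Peres \cite{NP}. Bernoulli factories are also used in \cite{CCDR} to sample accurately from stochastic gradients. There the data give unbiased estimates of the score, whereas our data are unbiased for the covariance and not for its inverse. Signed kernels appear in reductions between statistical models in \cite{LBP}. Our converse uses exponential scaling \cite{JW} and CountSketch \cite{CCF}.

\subsection{Notations and definitions}

We write $[n]=\{1,\dots,n\}$, $\theta_i=x_i^2$, $\Theta=X^2$ and $\Xc=[x_{\min},x_{\max}]^n$, with $x_{\min}>0$. The columns of $A$ are $\av_i$. The symbol $\preceq$ denotes the semidefinite order, and $Z$ is a standard normal variable. Distances between laws are in total variation, and $\epsilon\in(0,1/2)$. The letters $C$ and $\gamma$ denote positive absolute constants that may change from line to line. Numbered constants are fixed.

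\subsection{Paper organization}

Section \ref{sec:example} explains the difficulty on an example. Section \ref{sec:models} defines the two acquisition models, and Section \ref{sec:virtual} describes the basic construction. The main results are in Section \ref{sec:main} and the proofs are in Section \ref{sec:proofs}. Section \ref{sec:conc} concludes.

\section{An illustrative example}\label{sec:example}

Take the single measurement $y=n^{-1/2}\sum_ix_iw_i$. Its law is $\Nc(0,\bar\theta)$, where $\bar\theta$ is the mean intensity. A photon counter observes $N\sim\Poi(K\bar\theta)$, with $K$ proportional to the exposure time. The obvious imitation of $y$ is a draw from $\Nc(0,N/K)$. It has the right variance, but its fourth cumulant is $3\bar\theta/K$. If this is repeated on $m$ disjoint blocks with $\bar\theta=1$, the empirical fourth moment exposes the imitation whenever $K\ll\sqrt m$. So this method needs at least order $m^{3/2}$ photons.

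There is a formula with no bias at all, namely
\[
\E\Big(1+\frac{\tau^2}{2K}\Big)^N=e^{\bar\theta\tau^2/2}=\E e^{\tau y}.
\]
After rescaling, it asks each photon to contribute a variable with moment generating function $1+\tau^2/2$. No such variable exists, since it would have variance one and fourth moment zero. We will show, however, that
\begin{equation}\label{eq:key}
1+\tau^2/2=\E\exp(b\tau+\beta\tau^2/2)\qquad\text{for small }|\tau|,
\end{equation}
where $(b,\beta)$ is a random pair with exponential tails and $\E\beta>0$. Each photon thus contributes a Gaussian with a random mean and a random variance. That variance is sometimes negative, but the sum over $N$ photons is positive except with probability exponentially small in $N$. This is why a logarithmic number of photons per measurement is enough.

\section{Acquisition models}\label{sec:models}

A \emph{linear scheme with $m$ measurements} has access to looks $\sv_l=X\wv_l$, $l=1,2,\dots$, where the $\wv_l$ are independent $\Nc(0,I_n)$ vectors. At step $t\le m$ it chooses a look $l_t$ and a vector $\hv_t\in\R^n$, and it observes $y_t=\hv_t^T\sv_{l_t}$. The choices may be random and may depend on earlier answers, and a look may be measured many times. A scheme can add noise to its own answers. Hence this definition includes \eqref{eq:model} and the multilook models of \cite{CJMMJ,XJM,CYLJM}.\footnote{It also includes circular complex speckle. The real and imaginary parts of a complex look are two real looks, and a complex measurement is a function of four real ones.}

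A \emph{photon scheme with $m$ photons} makes $m$ queries, again adaptively. A query is a nonzero mask $\cv\in[0,\infty)^n$. The answer is the time and the pixel of the first arrival among independent Poisson processes with rates $c_i\theta_i$. Equivalently, pixel $i$ carries a Poisson process $N_i(\cdot)$ of rate $\theta_i$, indexed by its \emph{exposure}. Raising all exposures by prescribed amounts costs one query for each arrival, plus one query whose answer comes too late and is discarded.

The output of a scheme is any randomized function of its questions and answers. One scheme \emph{simulates} another \emph{within $\epsilon$} on a set of images if the laws of their outputs are within $\epsilon$ for every image in the set. The simulating scheme does not know the image.

\section{Synthesizing measurements from virtual pixels}\label{sec:virtual}

The following definition isolates the properties of \eqref{eq:key} that we need. In it, $D$ stands for the data collected at one pixel.

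\begin{definition}\label{def:source}
Fix constants $\rho\in(0,1]$ and $C_0$. A \emph{source of strength} $\mu\in[0,1]$ is a random triple $(D,B,G)$, with $B$ and $G$ real, that satisfies the following conditions.
\begin{itemize}
\item[(S1)] There are entire functions $F_D$ with $\E[e^{B\tau+G\tau^2/2}\mid D]=F_D(\tau)$ for complex $|\tau|\le\rho$. For all complex $\tau$, $\E F_D(\tau)=e^{\mu\tau^2/2}$ and $\E|F_D(\tau)|\le e^{|\tau|^2/2}$.
\item[(S2)] With $Y=|B|+|G|$, we have $\E e^{\rho Y}\le C_0$, $\E[|G|e^{\rho Y}]\le C_0\mu$ and $\E G\ge\mu/2$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:sources}
There are absolute constants $\rho$ and $C_0$ for which the following data can be completed to sources. In both cases the rule that draws $(B,G)$ from $D$ does not depend on the unknown parameter.
\begin{enumerate}
\item[(a)] $D\sim\Poi(\mu)$, with $\mu\le1$ unknown. The strength is $\mu$, and $F_D(\tau)=(1+\tau^2/2)^D$.
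\item[(b)] $D$ is a draw from $\Nc(0,\theta)$ with known probability $p\in(0,1]$ and is blank otherwise, with $\theta\le1$ unknown. The strength is $p\theta$.
\end{enumerate}
\end{proposition}

Fix a large parameter $K$, a matrix $A$ with $t$ rows, and $\sigma\ge0$. Suppose that $\Sigma=A\Theta A^T+\sigma^2I$ is invertible, and put $\ell_i=\av_i^T\Sigma^{-1}\av_i$. We call positive numbers $c_1,\dots,c_n$ \emph{admissible} if
\begin{equation}\label{eq:adm}
16K\ell_i\le c_i\quad\text{and}\quad \mu_i:=c_i\theta_i\le1\qquad\text{for all } i.
\end{equation}
Take independent sources of strengths $\mu_i$. Let $(\tilde B_i,\tilde G_i)$ equal $(B_i,G_i)$ if $|B_i|+|G_i|\le\gamma_1K$, and $(0,0)$ otherwise. The constant $\gamma_1$ is fixed in Lemma \ref{lem:scalar}. The $i$th \emph{virtual pixel} is
\[
\zeta_i=(b_i,\beta_i)=\big(\tilde B_i/\sqrt{c_i},\ \tilde G_i/c_i\big).
\]
We synthesize a measurement vector by drawing
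\begin{equation}\label{eq:synth}
\hat\yv\sim\Nc\Big(\sum_ib_i\av_i,\ \sigma^2I+\sum_i\beta_i\av_i\av_i^T\Big),
\end{equation}
and we declare failure if the covariance is not positive definite.

\begin{theorem}\label{thm:fixed}
There are absolute constants $K_0$ and $\gamma_3$ such that the following holds for $K\ge K_0$, with $\xi=e^{-\gamma_3K}$. If the $c_i$ are admissible, then the law of $\hat\yv$ is within $t\xi+(1+\xi)^n-1$ of $\Nc(0,\Sigma)$.
\end{theorem}

Since $\sum_i\theta_i\ell_i\le t$, exposures $c_i$ of order $K\ell_i$ produce only $O(Kt)$ photons.

\section{The power of compressed sensing under speckle noise}\label{sec:main}

\subsection{Main theoretical result}

\begin{theorem}\label{thm:main}
Let $\Lambda=\log(nm/\epsilon)$.
\begin{enumerate}
\item[(a)] Every linear scheme with $m$ measurements is simulated within $\epsilon$ on $\Xc$ by a photon scheme with at most $Cm\log(2\kappa)\,(\Lambda+\log\kappa)$ photons.
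\item[(b)] Every photon scheme with $m$ photons is simulated within $\epsilon$ on $(0,\infty)^n$ by a linear scheme with at most $C(m+\Lambda)\Lambda^2$ measurements.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) limits every linear system, however it is built. The scheme in part (b) uses feedback, many looks and measurements without additive noise. We do not claim that the logarithmic factors are optimal in either part.
\end{remark}

\begin{remark}
Dark pixels are allowed in part (a) as soon as there is some additive noise. Suppose that $\|\hv_t\|_2\le1$ and that each answer carries noise of variance $\sigma_z^2>0$. Adding $\nu$ to every intensity adds an independent field $\sqrt\nu\,\wv_l'$ to each look. Conditioning on all the fields shows that the relative entropy between the old and new transcripts is at most $mn\nu/(2\sigma_z^2)$. A photon scheme can add $\nu$ to every rate by generating false photons itself. Taking $\nu=\epsilon^2\sigma_z^2/(mn)$ and using Pinsker's inequality, we obtain part (a) on $[0,x_{\max}]^n$ with $\kappa=1+x_{\max}^2/\nu$.
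\end{remark}

Now fix a class $\Qc\subset\Xc$ and a loss with values in $[0,1]$. Let $M(\alpha)$ be the least positive number of linear measurements with which the expected loss can be kept at most $\alpha$ on all of $\Qc$. Let $P(\alpha)$ be the corresponding number of photons. Theorem \ref{thm:main} immediately gives the following comparison.

\begin{corollary}\label{cor:classes}
For every class and every such loss,
\[
P(\alpha+\epsilon)\le C\,M(\alpha)\log(2\kappa)\log\frac{n\kappa M(\alpha)}{\epsilon},
\qquad
M(\alpha+\epsilon)\le C\,P(\alpha)\log^3\frac{nP(\alpha)}{\epsilon}.
\]
\end{corollary}

\begin{remark}
As an example, let $\Qc$ consist of the $n\ge4$ images with one pixel equal to $x_{\max}$ and all others equal to $x_{\min}$. Without speckle, one measurement locates the bright pixel. If that pixel is $i$, a photon query with mask $\cv$ can be coupled with the same query on the flat image except with probability $\kappa c_i/\sum_jc_j$. Averaging over $i$ shows that $P$ photons locate it with probability at most $(1+\kappa P)/n$. Hence any linear scheme that succeeds with probability $3/4$ under speckle has $m\log(2\kappa)\log(4nm\kappa)\ge\gamma n/\kappa$.
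\end{remark}

In the other direction we obtain a recovery guarantee for the classes studied in \cite{ZJM}. There, $\Qc$ has a compression code of rate $r$ and distortion $\delta$ if there are $2^{nr}$ codewords such that each $\xv\in\Qc$ is within squared distance $n\delta$ of one of them.

\begin{corollary}\label{cor:codes}
Suppose that $\Qc\subset(0,\infty)^n$ has a code of rate $r$ and distortion $\delta$, and that $m\ge C\Lambda^3$. Then a linear scheme with $m$ measurements achieves, for every $\xv\in\Qc$ and with probability at least $1-\epsilon$,
\[
\frac1n\|\hat\xv-\xv\|_2^2\le C\delta+C\Lambda^2\,\frac{nr+\Lambda}{m}\cdot\frac{\|\xv\|_2^2}{n}.
\]
\end{corollary}

This bound does not depend on the dynamic range. It also lacks the factor $n/m_0$ that Gaussian matrices must pay when the $m=m_0L$ measurements are divided among $L$ looks \cite{XJM}.

\subsection{A single look}

Our second result stays within the model \eqref{eq:model}, with one look and no feedback. Reading the pixels in a set $S$ is the special case in which the rows of the sensing matrix are coordinate vectors.

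\begin{theorem}\label{thm:pixels}
\leavevmode
\begin{enumerate}
\item[(a)] For every $A\in\R^{m\times n}$ and $\sigma_z\ge0$ there is a random set $S\subset[n]$, chosen without reference to $\xv$ or $\wv$, with
\[
|S|\le C\kappa m\log^2(nm\kappa/\epsilon),
\]
and there is a randomized function of $(S,(x_iw_i)_{i\in S})$ whose law is within $\epsilon$ of the law of $AX\wv+\zv$ for every $\xv\in\Xc$.
\item[(b)] Let $\kappa\ge2$, $n\ge\kappa m$, $\sigma_z=0$ and $\epsilon\le1/40$. There is a matrix $A$ for which every random set that permits such a simulation has $\E|S|\ge\kappa m/30$.
\end{enumerate}
\end{theorem}

\begin{remark}
The rates in \cite{CJMMJ,XJM,CYLJM} treat $\kappa$ as a constant. In that regime no sensing matrix saves more than a squared logarithmic factor over pixel sampling, for any class and any decoder. The set $S$ depends on neither the class nor the decoder.
\end{remark}

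\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

We use the Golden--Thompson inequality $\Tr e^{U+V}\le\Tr(e^Ue^V)$ for symmetric matrices, and the following two known results.

\begin{lemma}[Matrix Chernoff bound \cite{Tropp}]\label{lem:chernoff}
Suppose that a sum of independent positive semidefinite $t\times t$ matrices, each of norm at most $R$, has mean $I$. Then its eigenvalues lie in $[1/2,2]$ except with probability $2te^{-1/(8R)}$.
\end{lemma}

By binomial approximation, the same bound holds when matrices of norm at most $R$ occur with independent Poisson multiplicities. A deterministic semidefinite summand is also allowed, since it can be cut into small pieces.

\begin{lemma}[{\cite[Theorem 2 and Proposition 21]{NP}}]\label{lem:NP}
Let $I\subset(0,1)$ be a closed interval and let $f:I\to(0,1)$ be real analytic. There is an algorithm that uses tosses of a coin with unknown bias $p\in I$ to produce one toss with bias exactly $f(p)$. The number of tosses that it uses has exponential tails, uniformly in $p\in I$.
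\end{lemma}

Say that a random pair $(b,\beta)$ \emph{represents} a function $f$ if $|b|+|\beta|$ has a finite exponential moment and $\E e^{b\tau+\beta\tau^2/2}=f(\tau)$ in a complex neighborhood of zero. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:linear}
Some random pair represents $1+\tau$.
\end{lemma}

For $p\in(0,1]$ let $f_p(\tau)=1+(\cosh(\sqrt p\,\tau)-1)/p$, and let $f_0(\tau)=1+\tau^2/2$. The Taylor coefficients of $f_p$ are nonnegative and at most those of $\cosh\tau$.

\begin{lemma}\label{lem:gain}
Each $f_p$ is represented by a pair $(b^p,\beta^p)$ with $\E\beta^p\ge3/4$. The exponential moment and the neighborhood are uniform in $p\in[0,1]$.
\end{lemma}

\begin{proof}
Write $f_p(\tau)e^{-\tau^2/2}=1+\sum_{j\ge4}g_j\tau^j$. Then $\sum_j|g_j|\le e^{1/2}\cosh1<3$. Let $M\ge4$ be a constant. Choose $J=j$ with probability $|g_j|M^{-j}$ for $j\ge4$, and $J=0$ otherwise. Given $J=j\ge4$, choose signs $e_1,\dots,e_j$ uniformly subject to their product being the sign of $g_j$. With independent copies $(b_k',\beta_k')$ of the pair in Lemma \ref{lem:linear}, put
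\[
b^p=M\sum_{k\le J}e_kb_k',\qquad \beta^p=1+M^2\sum_{k\le J}\beta_k'.
\]
Choose $\gamma$ so that $\E e^{\gamma M^2(|b_1'|+|\beta_1'|)}\le2$. Then $\E e^{\gamma(|b^p|+|\beta^p|)}\le e^\gamma\E2^J\le C$. Products of the signs over nonempty proper subsets have mean zero. Hence, for small $|\tau|$,
\[
\E e^{b^p\tau+\beta^p\tau^2/2}=e^{\tau^2/2}\,\E\prod_{k\le J}(1+e_kM\tau)=e^{\tau^2/2}\Big(1+\sum_{j\ge4}g_j\tau^j\Big)=f_p(\tau).
\]
Finally, $\E J\le CM^{-4}$, so $\E\beta^p\ge1-CM^{-2}\ge3/4$ for a large enough $M$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sources}]
(a) Let $(B,G)$ be the sum of $D$ independent copies of $(b^0,\beta^0)$. Then $F_D=f_0^D$, and (S1) follows from the Poisson generating function. Also $\E G\ge3\mu/4$. For small $\rho$ we have $\E[e^{2\rho Y};D\ge1]\le\E[2^D;D\ge1]\le C\mu$, which gives the rest of (S2).

(b) If $D$ is blank, put $(B,G)=(0,0)$ and $F_D=1$. If $D=s$, put $F_D(\tau)=f_p(s\tau)$. These functions have nonnegative coefficients and mean $\E\cosh(s\sqrt p\,\tau)=e^{p\theta\tau^2/2}$. For $|s|\le4$ take $(B,G)=(sb^p,s^2\beta^p)$. For $|s|>4$ take $(B,G)=(sb',-s^2/2)$, where $b'$ has density
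\[
p^{-1}\big(e^{-p}\cosh(2\sqrt p\,y)-1+p\big)\ge0
\]
with respect to $\Nc(0,1/2)$. The moment generating function of $b'$ is $f_p(\tau)e^{\tau^2/4}$, so (S1) holds.

For real $\tau$ that function is at most $e^{3\tau^2/4}$. Thus, for small $\rho$ and in both cases, $\E[e^{\rho Y}\mid s]\le Ce^{s^2/4}$ and $\E[|G|e^{\rho Y}\mid s]\le Cs^2e^{s^2/4}$. Integrating over $s$ gives the two upper bounds in (S2). Since $\E[s^2;|s|>4]\le\E s^4/16\le3\theta/16$,
\[
\E G\ge p\Big(\frac34\theta-\frac54\E[s^2;|s|>4]\Big)\ge\frac{p\theta}2.\qedhere
\]
\end{proof}

We next estimate the effect of one virtual pixel. For $u\in\R$, $v\ge0$ and $1+Gv>0$, define
\[
L(B,G)=(1+Gv)^{-1/2}\exp\Big(\frac{Gu^2+2Bu-B^2v}{2(1+Gv)}\Big).
\]
By the rank-one update formulas, the density of $\Nc(\bar\yv+B\av/\sqrt c,\,R+G\av\av^T/c)$ at $\yv$ is $L(B,G)$ times the density of $\Nc(\bar\yv,R)$, where
\begin{equation}\label{eq:uv}
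u=\av^TR^{-1}(\yv-\bar\yv)/\sqrt c,\qquad v=\av^TR^{-1}\av/c .
\end{equation}
A Gaussian integral also gives
\begin{equation}\label{eq:complex}
L(B,G)=\E_Z\,e^{B\tau+G\tau^2/2},\qquad\tau=u+\mathrm{i}\sqrt v\,Z.
\end{equation}

\begin{lemma}\label{lem:scalar}
There are absolute constants $\gamma_1\le1/8$, $\gamma_3\le\gamma_2$ and $K_0$ with the following property. Take a source of strength $\mu$, and let $K\ge K_0$, $u\in\R$, $0\le v\le1/K$ and $0\le\eta\le\gamma_2$. Put $\tilde L=L(\tilde B,\tilde G)$, $\bar F_D=\E_ZF_D(u+\mathrm{i}\sqrt vZ)$ and $\xi=e^{-\gamma_3K}$. Then
\begin{align}
|\E\tilde L-L(0,\mu)|\le\E\big|\E[\tilde L\mid D]-\bar F_D\big|&\le\xi L(0,K),\label{eq:match}\\
\E\big[\tilde L\,(e^{\eta(\mu/4-\tilde G)}-1)\big]&\le\xi L(0,K).\label{eq:drift}
\end{align}
\end{lemma}

\begin{proof}
Since $|\tilde G|v\le1/2$ and $Kv\le1$,
\begin{equation}\label{eq:Lbounds}
\tilde L\le\sqrt2\exp(|\tilde G|u^2+2|\tilde B||u|),\qquad L(0,K)\ge e^{Ku^2/4}/\sqrt2 .
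\end{equation}

We first prove \eqref{eq:drift} for small $u$. Let $\Psi=\tilde L\,\mathbf 1\{Y\le\gamma_1K\}(1-e^{-\eta G})/(\eta G)$, where the ratio is one if $\eta G=0$. If $|u|\le\rho/8$ and $\eta\le\rho/4$, then $\tilde L$ and $\Psi$ lie in $[0,\sqrt2e^{\rho Y/2}]$. By (S2), there is a constant $Y_0$ such that
\[
\E[|G||\Psi-1|;Y>Y_0]\le\mu/16,\qquad\E[\tilde L;Y>Y_0]\le1/4.
\]
If $\gamma_1K\ge Y_0$, then $\tilde L$ and $\Psi$ tend to one uniformly on $\{Y\le Y_0\}$ as $(u,v,\eta)\to0$. We can therefore choose $u_0\le\rho/8$ and $\gamma_2\le\rho/4$, independently of $\gamma_1$, so that $\E[G\Psi]\ge3\mu/8$ and $\E\tilde L\le3/2$ whenever $|u|\le u_0$, $\eta\le\gamma_2$ and $K$ is large. Then
\[
\E[\tilde Le^{-\eta\tilde G}]=\E\tilde L-\eta\E[G\Psi]\le(1-\eta\mu/4)\E\tilde L\le e^{-\eta\mu/4}\E\tilde L,
\]
so the left side of \eqref{eq:drift} is not positive.

Now fix $\gamma_1=(1+1/u_0)^{-2}/8$. For $|u|>u_0$, the left side of \eqref{eq:drift} is at most
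\[
2e^{\gamma_1K(1+|u|)^2}\le2e^{Ku^2/8}\le2e^{-Ku_0^2/8}e^{Ku^2/4}\le Ce^{-\gamma K}L(0,K).
\]

For \eqref{eq:match}, let $\Delta(\tau)=\E|\E[e^{\tilde B\tau+\tilde G\tau^2/2}\mid D]-F_D(\tau)|$. If $|\tau|\le u_0$, only the truncation contributes, and $\Delta(\tau)\le\E[1+e^{\rho Y/2};Y>\gamma_1K]\le Ce^{-\gamma K}$. If $|\tau|>u_0$, then $\Delta(\tau)\le e^{\gamma_1K(1+|\tau|)^2}+e^{|\tau|^2/2}\le2e^{K|\tau|^2/8}$. Thus $\Delta(\tau)\le Ce^{-\gamma K}e^{K|\tau|^2/4}$ for every complex $\tau$. Substitute $\tau=u+\mathrm{i}\sqrt vZ$, and use \eqref{eq:complex}, \eqref{eq:Lbounds} and $\E e^{KvZ^2/4}\le\sqrt2$. This bounds the middle term of \eqref{eq:match} by $Ce^{-\gamma K}L(0,K)$. The first inequality in \eqref{eq:match} holds because $\E\bar F_D=L(0,\mu)$. It remains to take $\gamma_3$ small and $K_0$ large.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fixed}}\label{sec:pointwise}

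We replace the true pixels by virtual ones, one at a time. The estimates hold at every point $\yv$, which will later allow us to handle feedback.

For $J\subset[n]$ and $h\le1/8$, define the event
\[
\Ec_J(h)=\Big\{\sum_{i\in J,\ i\le k}(\theta_i/4-\beta_i)\av_i\av_i^T\preceq h\Sigma\ \text{ for all }k\Big\}.
\]
Let $q_J$ be the Gaussian density with mean $\sum_{i\in J}b_i\av_i$ and covariance $\Sigma+\sum_{i\in J}(\beta_i-\theta_i)\av_i\av_i^T$. On $\Ec_J(1/8)$ this covariance is at least $\Sigma/8$. Note that $\varphi:=q_\emptyset$ is the target density and that $q_{[n]}$ is the density in \eqref{eq:synth}. Put
\[
f_{J,h}(\yv)=\E[q_J(\yv);\Ec_J(h)].
\]
Let $T_i$ denote convolution with the law of $(K/c_i-\theta_i)^{1/2}Z\av_i$. This operator raises the variance of a true pixel $i$ to $K/c_i$. The $T_i$ are positive and commute. Define the error function
\begin{equation}\label{eq:err}
e_{\cv}=\prod_{i=1}^n(1+\xi T_i)\varphi-\varphi .
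\end{equation}

\begin{lemma}\label{lem:pointwise}
If the $c_i$ are admissible, then at every point
\begin{equation}\label{eq:pointwise}
f_{J,1/8}\le\prod_{i\in J}(1+\xi T_i)\varphi\quad\text{for all }J,
\qquad\qquad f_{[n],1/16}\ge(1-t\xi)\varphi-e_{\cv}.
\end{equation}
\end{lemma}

\begin{proof}
Let $i\notin J$ and work on $\Ec_J(1/8)$. Let $q^\circ$ be obtained from $q_J$ by subtracting $\theta_i\av_i\av_i^T$ from the covariance. Since $\theta_i\ell_i\le1/16$, the remaining covariance $R$ is at least $\Sigma/16$. Thus $v\le16\ell_i/c_i\le1/K$ in \eqref{eq:uv}, and
\begin{equation}\label{eq:three}
q_{J\cup\{i\}}=q^\circ\tilde L,\qquad q_J=q^\circ L(0,\mu_i),\qquad T_iq_J=q^\circ L(0,K).
\end{equation}
If $i$ exceeds all elements of $J$, then $\Ec_{J\cup\{i\}}(1/8)\subset\Ec_J(1/8)$. Averaging over $\zeta_i$ and using \eqref{eq:match} gives $f_{J\cup\{i\},1/8}\le(1+\xi T_i)f_{J,1/8}$. The upper bound follows by induction.

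For the lower bound, let $\lambda=16\gamma_2K$ and
\[
\Phi_k=\Tr\exp\Big(\lambda\sum_{i\le k}(\theta_i/4-\beta_i)\Sigma^{-1/2}\av_i\av_i^T\Sigma^{-1/2}-\frac\lambda{16}I\Big).
\]
Let $\Fc_k=\{\Phi_j<1\text{ for }0\le j\le k\}$, which is contained in $\Ec_{[k]}(1/16)$. Put $H_k=\E[q_{[k]}(1-\Phi_k);\Fc_k]$. By the Golden--Thompson inequality,
\[
\Phi_k\le\Phi_{k-1}+\omega\big(e^{\eta(\mu_k/4-\tilde G_k)}-1\big),\qquad\eta=\lambda\ell_k/c_k\le\gamma_2,
\]
where $\omega\in[0,\Phi_{k-1}]$ depends only on $\zeta_1,\dots,\zeta_{k-1}$. Replacing $\Fc_k$ by $\Fc_{k-1}$ in $H_k$ adds only nonpositive terms. Therefore
\[
H_k\ge\E\Big[q^\circ\Big((1-\Phi_{k-1})\tilde L-\omega\tilde L\big(e^{\eta(\mu_k/4-\tilde G_k)}-1\big)\Big);\Fc_{k-1}\Big]\ge H_{k-1}-\xi T_kf_{[k-1],1/8}.
\]
The last step uses \eqref{eq:match}, \eqref{eq:drift}, \eqref{eq:three} and $1-\Phi_{k-1}+\omega\le1$. By the upper bound already proved, the subtracted terms sum to at most $\sum_k\xi T_k\prod_{i<k}(1+\xi T_i)\varphi=e_{\cv}$. Finally, $H_0\ge(1-te^{-\gamma_2K})\varphi\ge(1-t\xi)\varphi$ and $H_n\le f_{[n],1/16}$.
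\end{proof}

The density of $\hat\yv$ is at least $f_{[n],1/16}$. Its distance from $\varphi$ is therefore at most $\int(t\xi\varphi+e_{\cv})=t\xi+(1+\xi)^n-1$. This proves Theorem \ref{thm:fixed}. \qed

\subsection{Proof of Theorem \ref{thm:main}(a)}

Let $K=C\log(nm\kappa/\epsilon)$. We call a quantity \emph{negligible} if it is at most $(Knm\kappa)^Ce^{-\gamma K}$. Every error below is negligible, so the total is at most $\epsilon$ when the constant in $K$ is large.

\emph{Step 1: Reductions.} The scheme uses at most $m$ looks. Number them in order of first use and regard them as one look at an image with $nm$ pixels. A row that lies in the span of earlier rows has a known answer and can be replaced by a new one. So we may assume that the rows are linearly independent.

Next write each pixel as a sum of $\lceil256K\rceil$ independent pixels of equal variance, and repeat the corresponding entry of each row. A photon query to the enlarged image costs one query to the original image. Indeed, we add the mask values over the copies of each pixel, rescale, and assign the photon to a copy with probability proportional to its mask value.

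From now on $n$ denotes the enlarged number of pixels, and we choose units so that $1/(\kappa n)\le\theta_i\le1/n$. Let $A_t$ consist of the first $t$ rows, with columns $\av_{i,t}$. Put $\Sigma_t=A_t\Theta A_t^T$ and $\ell_{i,t}=\av_{i,t}^T\Sigma_t^{-1}\av_{i,t}$. Then $\ell_{i,t}$ is the maximum of $h_i^2/\hv^T\Theta\hv$ over nonzero $\hv$ in the row space of $A_t$. Hence it is nondecreasing in $t$, and
\begin{equation}\label{eq:lev}
\theta_i\ell_{i,t}\le\frac1{256K},\qquad\sum_i\theta_i\ell_{i,t}=t.
\end{equation}

\emph{Step 2: The simulator.} Fix the internal randomness of the linear scheme. Suppose for now that we are given positive integers $c_{i,t}$ that are nondecreasing in $t$, are functions of $y_1,\dots,y_{t-1}$, and satisfy
\begin{equation}\label{eq:expo}
16K\ell_{i,t}\le c_{i,t}\le1+128K\ell_{i,t}.
\end{equation}
By \eqref{eq:lev} they are admissible for $A_1,\dots,A_t$. In particular, they are at most $\kappa n$.

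For every pixel the simulator stores the current photon count and a virtual pixel. Initially it uses the exposures $c_{i,1}$ and draws the virtual pixels by the rule of Proposition \ref{prop:sources}(a). It then alternates between two moves.
\begin{itemize}
\item \emph{Answer.} Draw $y_t$ from its conditional law given $y_1,\dots,y_{t-1}$ under the Gaussian law \eqref{eq:synth} with $A=A_t$ and $\sigma=0$.
\item \emph{Refresh.} If $t<m$, treat $i=1,\dots,n$ in turn. Raise the exposure of pixel $i$ to $c_{i,t+1}$ and update its count. Then discard $\zeta_i$ and draw it again. Its new law is the rule for the new count and exposure, reweighted by the density $q_{[n]}(y_1,\dots,y_t)$ for $A_t$, viewed as a function of $\zeta_i$.
\end{itemize}
If a move is undefined, the simulator fails. Neither move requires knowledge of $\Theta$.

\emph{Step 3: Accuracy.} At any stage, the transcript $\yv$ so far determines the matrix $A_t$ and the current exposures $\cv$. Define an ideal measure on states by
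\[
g=d\yv\times(\text{law of independent counts and virtual pixels at exposures }\cv)\times q_{[n]}(\yv)\,\mathbf 1_{\Ec_{[n]}(1/16)}.
\]
Let $\pi$ be the actual law of the state, and let $d(g,\pi)$ be the mass of $(g-\pi)_+$. This quantity obeys the triangle inequality, and it does not increase when a Markov kernel is applied to both measures. Before the first answer it is zero.

An answer does not increase $d(g,\pi)$. The event $\Ec_{[n]}(1/16)$ for $A_{t+1}$ implies the same event for $A_t$, by passing to principal submatrices. So the answer kernel maps the old ideal measure to a measure that dominates the new one.

Now consider the refresh of pixel $i$ from exposure $c$ to $c'$. Call its kernel $\Gamma$, and let $\cv,g$ and $\cv',g'$ be the exposures and the ideal measures before and after. Fix $\yv$. By \eqref{eq:adm} and the truncation, $|\theta_i/4-\beta_i|\,\ell_{i,t}\le(1/4+\gamma_1K)/(16K)\le1/32$ at either exposure. Hence the event $\Wc=\Ec_{[n]\setminus\{i\}}(3/32)$, which does not involve pixel $i$, satisfies
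\[
\Ec_{[n]}(1/16)\subset\Wc\subset\Ec_{[n]}(1/8).
\]
Define $\tilde g\ge g$ and $\tilde g'\ge g'$ by using the indicator of $\Wc$ instead. By Lemma \ref{lem:pointwise}, the mass of $\tilde g-g$ at $\yv$ is at most $t\xi\varphi+2e_{\cv}$.

We compare $\tilde g\Gamma$ with $\tilde g'$. By construction, $\zeta_i$ has the same conditional law under both, given the rest of the state. It suffices to compare the marginals of the rest. Let $N$ and $N'$ be the old and new counts. Use \eqref{eq:three} with $J=[n]\setminus\{i\}$, and write $\tilde L$ and $\tilde L'$ for the ratios at the two exposures. With respect to the law of $N'$ and the other pixels, the two marginals have densities
\begin{equation}\label{eq:marg}
\mathbf 1_{\Wc}\,q^\circ\,\E\big[\E[\tilde L\mid N]\,\big|\,N'\big]\qquad\text{and}\qquad\mathbf 1_{\Wc}\,q^\circ\,\E[\tilde L'\mid N'].
\end{equation}
By \eqref{eq:uv}, the variable $\tau_*=\sqrt c\,(u+\mathrm{i}\sqrt vZ)$ does not depend on the exposure of pixel $i$. Given $N'$, the count $N$ is binomial with parameters $N'$ and $c/c'$. Therefore
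\[
\E\Big[\Big(1+\frac{\tau_*^2}{2c}\Big)^{N}\,\Big|\,N',Z\Big]=\Big(1+\frac{\tau_*^2}{2c'}\Big)^{N'}.
\]
So the two expressions in \eqref{eq:marg} become equal when $\E[\tilde L\mid N]$ and $\E[\tilde L'\mid N']$ are replaced by the corresponding functions $\bar F$ of Lemma \ref{lem:scalar}. By \eqref{eq:match} and \eqref{eq:three}, each replacement costs at most $\xi T_if_{[n]\setminus\{i\},1/8}$ in $L^1$, with $T_i$ taken at the relevant exposure. By Lemma \ref{lem:pointwise}, the two costs are at most $e_{\cv}$ and $e_{\cv'}$. In total, the refresh increases $d(g,\pi)$ by at most
\begin{equation}\label{eq:cost}
\int(t\xi\varphi+3e_{\cv}+e_{\cv'})\,d\yv.
\end{equation}

In this integral the matrix and the exposures depend on $\yv$. For any \emph{fixed} positive diagonal matrix $\Theta'$, the density of $\Nc(0,A_t(\yv)\Theta'A_t(\yv)^T)$ evaluated at $\yv$ is the density of the transcript on the image with intensities $\Theta'$. This follows by multiplying the successive conditional densities. That function therefore integrates to one. Now expand the product in \eqref{eq:err}. The term indexed by a nonempty set $J$ is $\xi^{|J|}$ times such a function, with $\theta_j'=K/c_j$ on $J$ and $\theta_j'=\theta_j$ elsewhere. Bound this term by its sum over all integer values $c_j\in[1,\kappa n]$, $j\in J$. Every $\Theta'$ is then fixed, and we obtain
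\[
\int e_{\cv}\,d\yv\le(1+\xi\kappa n)^n-1.
\]
Thus \eqref{eq:cost} is negligible. There are at most $mn$ refreshes, so $d(g,\pi)$ is negligible at the end. By Lemma \ref{lem:pointwise}, the $\yv$-marginal of the final ideal measure is at least $(1-m\xi)\varphi-e_{\cv}$, and $\varphi$ is the true density of the transcript. The simulated transcript is therefore within a negligible distance of the true one.

\emph{Step 4: Finding the exposures.} Let $j_*=\lceil\log_2\kappa\rceil$ and $\Sigma_{t,j}=A_t(\Theta+2^{-j}n^{-1}I)A_t^T$. We use $j_*$ further independent families of photon processes $N_i^{(j)}$, which we call the pilot. The same families serve for all $t$. Put $S_{t,0}=A_tA_t^T/n$, and for $1\le j\le j_*$ define
\[
d_i=K\av_{i,t}^TS_{t,j-1}^{-1}\av_{i,t},\qquad
S_{t,j}=\sum_{i:\ \av_{i,t}\ne0}\Big(\frac{N_i^{(j)}(d_i)}{d_i}+\frac{2^{-j}}n\Big)\av_{i,t}\av_{i,t}^T.
\]
Starting from $c_{i,0}=1$, let $c_{i,t}=\max\big(c_{i,t-1},\lceil64K\av_{i,t}^TS_{t,j_*}^{-1}\av_{i,t}\rceil\big)$.

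First suppose that the rows come from the true experiment, so that they are independent of the pilot. We claim that, except with negligible probability,
\begin{equation}\label{eq:pilot}
\Sigma_{t,j}/2\preceq S_{t,j}\preceq2\Sigma_{t,j}\qquad\text{for all }t\text{ and }j.
\end{equation}
This holds for $j=0$. Condition on the rows and on the first $j-1$ families, and assume the claim for $j-1$. Then $S_{t,j}$ has mean $\Sigma_{t,j}$. Since $S_{t,j-1}\preceq4\Sigma_{t,j}$, each photon contributes at most $(4/K)\Sigma_{t,j}$. Lemma \ref{lem:chernoff} and a union bound prove the claim.

Under \eqref{eq:pilot} we have $\Sigma_t/2\preceq S_{t,j_*}\preceq4\Sigma_t$, which gives \eqref{eq:expo}. We also have $d_i\le2K\ell_{i,m}$ throughout. So family $j$ yields at most $\sum_iN_i^{(j)}(2K\ell_{i,m})\sim\Poi(2Km)$ photons, and its exposures are raised at most $m$ times. Except with negligible probability, the pilot therefore satisfies \eqref{eq:expo} and uses at most $CKmj_*$ queries. Call the complementary event a pilot failure.

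In the simulation the rows come from the simulated answers. For the analysis only, modify the simulator as follows: from the first pilot failure onward, use $c_{i,t}=\max(c_{i,t-1},\lceil16K\ell_{i,t}\rceil)$. Then \eqref{eq:expo} always holds, and Step 3 applies conditionally on the pilot processes. The joint law of the pilot, the internal randomness and the transcript is thus within a negligible distance of its law in the true experiment. In particular, a pilot failure has negligible probability for the modified simulator. The original and modified simulators agree unless such a failure occurs.

\emph{Step 5: The budget.} By \eqref{eq:lev} and \eqref{eq:expo}, $\sum_ic_{i,m}\theta_i\le1+128Km$. If $V_t$ is the total count at the exposures $c_{i,t}$, then $\exp(V_t-(e-1)\sum_ic_{i,t}\theta_i)$ is a martingale with mean one. Hence $V_m\le CKm$ except with probability $e^{-Km}$. The photons for a whole round of refreshes can be collected together, so at most $m$ further queries are discarded. We stop the simulator if it exceeds $CKm(1+j_*)$ queries, which adds a negligible error. \qed

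\subsection{Proof of Theorem \ref{thm:main}(b)}

Let $K=\lceil C\Lambda\rceil$, and consider a query with mask $\cv$. Measure $K$ fresh looks with the vector $(\sqrt{c_i})_i$. The mean square $\hat\lambda$ of the answers is within a factor two of $\sum_ic_i\theta_i$, except with probability $2e^{-\gamma K}$. Divide time into slots of length $1/(8\hat\lambda)$, and put $c_i'=c_i/(8\hat\lambda)$ and $\mu_i=c_i'\theta_i$. Then $1/16\le\sum_i\mu_i\le1/4$.

It suffices to generate independent $\Poi(\mu_i)$ counts for one slot after another. In the first nonempty slot we give the photons uniform times and report the earliest. A slot is nonempty with probability at least $1-e^{-1/16}$. So $C(m+K)$ slots serve all $m$ queries, except with probability $e^{-K}$. We show that a slot can be generated with $CK^2$ measurements, except with probability $C(n+K)e^{-\gamma K}$.

Take a fresh look $\sv$ and independent standard exponential variables $E_i$. Put $v_i=s_i\sqrt{2c_i'/E_i}$, and flag pixel $i$ if $|v_i|\ge1$. The flags are independent and have probabilities $q_i=1-1/R_i$, where $R_i=\sqrt{1+4\mu_i}$.

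We find the flagged pixels as follows. Since $\Pr(v_i^2\ge a)\le2\mu_i/a$, we have $\sum_i\E\min(v_i^2,1)\le1+\log n$. By Chernoff's bound, $\sum_i\min(v_i^2,1)\le K$ except with probability $e^{-K/2}$. Assume this inequality. Hash the pixels independently into $100K$ buckets, and measure the sum of the $v_i$ in each bucket with independent random signs. Each such sum is a linear measurement of $\sv$. Estimate $v_i$ by its sign times the sum in its bucket. Another flagged pixel shares that bucket with probability at most $1/100$, and the unflagged pixels contribute a mean square error of at most $1/100$. So the error exceeds $1/4$ with probability at most $17/100$. The medians over $K$ repetitions are all within $1/4$ of the $v_i$, except with probability $ne^{-K/8}$. Then at most $4K$ medians have modulus at least $3/4$, and they include those of all flagged pixels. We measure these pixels individually and so determine the flags.

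Unflagged pixels receive the count zero. For a flagged pixel $i$, one measurement of that pixel in a fresh look gives a toss with bias $q_i$. It therefore also gives a toss with bias $1/(2R_i)\in[8^{-1/2},1/2]$. The ratio
\[
\mu_i/q_i=R_i(R_i+1)/4\in[1/2,\,0.86]
\]
is an analytic function of the latter bias. Lemma \ref{lem:NP} gives tosses with bias $\mu_i/q_i$, and hence tosses with bias $\mu_i$. Thin a $\Poi(1)$ variable with the latter to obtain $V\sim\Poi(\mu_i)$. Output the count $V+1$ with probability $(\mu_i/q_i)/(V+1)$, and zero otherwise. For $j\ge1$, the unconditional probability of the count $j$ is
\[
q_i\cdot e^{-\mu_i}\frac{\mu_i^{j-1}}{(j-1)!}\cdot\frac{\mu_i}{q_i\,j}=e^{-\mu_i}\frac{\mu_i^j}{j!},
\]
as required. At most $K$ pixels are flagged. The number of measurements spent on each has exponential tails, so it is at most $K$ except with probability $Ce^{-\gamma K}$. A union bound over queries and slots completes the proof. \qed

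\subsection{Proof of Corollary \ref{cor:codes}}

By Theorem \ref{thm:main}(b), we may use $2k$ photons, where $k=\lfloor\gamma m/\Lambda^2\rfloor$. Use the mask $(1,\dots,1)$ throughout. Let $c$ be one quarter of the time taken by the first $k$ photons. Then collect fresh counts $N_i\sim\Poi(cx_i^2)$. Except with probability $Ce^{-\gamma k}$, we have $k/8\le c\|\xv\|_2^2\le k/2$ and the budget is respected.

We select a codeword by pairwise tests, following Le Cam and Birg\'e (see \cite{Birge}). We may assume that the codewords are nonnegative. For codewords $\uv\ne\uv'$, let $\dv=\uv'-\uv$, $\bar u_i=(u_i+u_i')/2$ and $\psi_i=d_i/(2\bar u_i)\in[-1,1]$, with $0/0=0$. Say that $\uv'$ beats $\uv$ if $W=\sum_i\psi_i(N_i-c\bar u_i^2)\ge0$. Since $W$ is antisymmetric, at least one of the two beats the other. We have
\[
\psi_i(x_i^2-\bar u_i^2)=d_i(x_i-\bar u_i)+\psi_i(x_i-\bar u_i)^2\le(x_i-u_i)^2-d_i^2/4,
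\qquad\psi_i^2x_i^2\le2d_i^2+2(x_i-u_i)^2.
\]
Let $\uv$ be the codeword nearest to $\xv$, and suppose that $\|\dv\|_2^2\ge8n\delta$. Then
\[
\Pr(W\ge0)\le\E e^{W/48}\le\exp\Big(-\frac{c\|\dv\|_2^2}{8\cdot48}+\frac{3c\|\dv\|_2^2}{48^2}\Big)=e^{-c\|\dv\|_2^2/768}.
\]
Put $\Delta^2=8n\delta+768(nr+\log(4/\epsilon))/c$. Except with probability $\epsilon/4$, no codeword farther than $\Delta$ from $\uv$ beats $\uv$. Choose $\hat\xv$ to minimize the largest distance to a codeword that beats it. One of $\hat\xv$ and $\uv$ beats the other, unless they are equal, so $\|\hat\xv-\uv\|_2\le\Delta$. Hence $\|\hat\xv-\xv\|_2^2\le2\Delta^2+2n\delta$, and the result follows from $1/c\le8\|\xv\|_2^2/k$. \qed

\subsection{Proof of Theorem \ref{thm:pixels}}

(a) The simulator can apply a linear map and add noise at the end. So we may assume that $A$ has orthonormal rows and that $\sigma_z=0$. We also discard zero columns and take $x_{\max}=1$. Let $K=C\log(nm/\epsilon)$ and $\sigma^2=\epsilon/(4\kappa\sqrt m)$. Since $A\Theta A^T\succeq I/\kappa$, the relative entropy of $\Nc(0,A\Theta A^T+\sigma^2I)$ with respect to $\Nc(0,A\Theta A^T)$ is at most $m\kappa^2\sigma^4/4$. By Pinsker's inequality these laws are within $\epsilon/4$, so it suffices to simulate the former.

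For $J\subset[n]$, put $R_J=\sigma^2I+\kappa^{-1}\sum_{i\in J}\av_i\av_i^T$. Start from $J=[n]$. While some $i\in J$ has $16K\av_i^TR_J^{-1}\av_i>1$, remove it from $J$. Each removal multiplies $\det R_J$ by $1-\kappa^{-1}\av_i^TR_J^{-1}\av_i\le e^{-1/(16K\kappa)}$. The determinant starts at $(\sigma^2+1/\kappa)^m$ and never falls below $\sigma^{2m}$. The number of removed pixels is therefore at most
\[
16K\kappa m\log(1+4\sqrt m/\epsilon).
\]
We read all of them and compute their contribution $\sum_{i\notin J}x_iw_i\av_i$ exactly.

Read each remaining pixel independently with probability $c_i=16K\av_i^TR_J^{-1}\av_i\le1$. The covariance $\sigma^2I+\sum_{i\in J}\theta_i\av_i\av_i^T$ is at least $R_J$, so the $c_i$ are admissible for the columns in $J$. Proposition \ref{prop:sources}(b) and Theorem \ref{thm:fixed} give a vector whose law is within $\epsilon/4$ of the centered Gaussian law with this covariance. It is independent of the contribution of the removed pixels, and we output the sum. Finally, $\sum_{i\in J}c_i\le16K\kappa m$. More than $32K\kappa m$ of these pixels are selected with probability at most $e^{-K}$, and in that case we read nothing and fail.

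(b) Let $k=\lfloor\kappa\rfloor-1\ge\kappa/3$, and let the rows of $A$ be the indicators of $m$ disjoint blocks of $k$ pixels. Start from the image that equals $x_{\min}$ everywhere, and raise one pixel $i$ of a block to $x_{\max}$. The variance of that block's measurement is multiplied by $(k+\kappa-1)/k\ge2$. The law of $\yv$ therefore moves by at least $\Pr(1.2/\sqrt2<|Z|\le1.2)>0.15$. The law of the simulator's output moves by at most $\Pr(i\in S)$. Hence $\Pr(i\in S)\ge0.15-2\epsilon\ge0.1$ for each of the $km$ pixels. \qed

\section{Conclusions}\label{sec:conc}

We have shown that linear measurements of a speckled image and photons counted through a mask can simulate each other with polylogarithmic overhead. The least number of measurements for any class of images is therefore determined, up to these factors, by a problem with independent pixels and no sensing matrix. In a single look, mixing the pixels can gain a factor of the order of the dynamic range over reading them, and up to logarithms it can gain no more. We do not know the optimal logarithmic factors, or how few looks suffice for the simulation of a photon counter.

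\appendix[Proof of Lemma \ref{lem:linear}]

The construction is a Gaussian counterpart of the envelopes that \cite{NP} uses to double the bias of a coin. Define the continuous function
\[
H(z)=\begin{cases}z,&z\le-1,\\ 2z+1,&-1\le z\le0,\\ 1+2z-z^2/2,&0\le z\le2,\\ 3,&z\ge2.\end{cases}
\]
Then $H\le3$, and $\omega=H-zH'+H''$ is a positive measure on $[-1,\infty)$. It has a unit atom at $-1$, and densities $1$, $z^2/2$ and $3$ on $(-1,0)$, $(0,2)$ and $(2,\infty)$, respectively.

Let $\phi$ be the standard normal density, and put $U(a)=\E H(a+Z)$. Gaussian integration by parts gives $\E[(a+Z)H'(a+Z)]=aU'(a)+U''(a)$. Hence $\int\phi(z-a)\,\omega(dz)=U(a)-aU'(a)$, and
\[
\frac{d}{ds}\big[sU(a/s)\big]=\int\phi(z-a/s)\,\omega(dz).
\]
For $a<0$ we have $sU(a/s)\to a$ as $s\downarrow0$. Integrating over $s\in(0,1)$ and adding $3-U(a)$, we obtain
\[
3-a=\iint\phi(z-a/s)\,\Omega(dz,ds),\qquad
\Omega=(3-H(z))\,dz\otimes\delta_1(ds)+\omega(dz)\otimes\mathbf 1_{(0,1)}(s)\,ds\ge0,
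\]
where $\delta_1$ is the unit mass at one. Substitute $a=-1-4\tau$ with $\tau>-1/4$. The case $\tau=0$ shows that $\phi(z+1/s)\,\Omega(dz,ds)/4$ is a probability measure. Under this measure, the identity reads
\[
1+\tau=\E e^{b\tau+\beta\tau^2/2},\qquad b=-\frac4s\Big(z+\frac1s\Big),\quad\beta=-\frac{16}{s^2}.
\]

It remains to check the exponential moment. On the part of $\Omega$ where $s=1$, $\beta$ is constant and $b$ has Gaussian tails. On the other part $z\ge-1$, so $h=z+1/s$ satisfies $h\ge0$ and $1/s\le h+1$. Thus $|b|+|\beta|\le20(h+1)^2$. Since $\int e^{-(z+1/s)^2/4}\,\omega(dz)\le C$ for every $s$, we have $\E e^{\gamma(|b|+|\beta|)}<\infty$ for small $\gamma$. Both sides of the identity are then analytic near zero, so it extends to complex $\tau$. \qed

\end{document}
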